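# Sound and Complete Binding Propagation for Disjunctive Queries with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a Magic-Set rewriting for all safe, function-free disjunctive programs with negation and constraints. On every database on which the program is consistent, the stable models of the rewriting correspond exactly to the demanded parts of the stable models of the program. Both possible and certain answers are therefore preserved. The earlier rewriting of Greco, Greco, Trubitsyna and Zumpano has a one-sided guarantee, and later two-sided theorems assume that the program is disjunction-free or super-coherent.

The magic sets used here are dynamic: whether a binding crosses a constraint may depend on the model being built. The consistency assumption can be traded for additional seeds. On an explicit family of databases the rewriting has one stable model, while every subset of the ground rules that preserves the certain answer has exponentially many. For a class of irredundant guess-and-check programs with binary constraints, the demanded part of each model is the least one that remains extendable whatever consistent constraints are put on the other atoms. With static magic sets, optimal models under weak constraints are also preserved on consistent databases.

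## 1 Introduction

A disjunctive Datalog program usually describes a hard problem by rules that generate candidates and constraints that discard some of them. When the goal contains constants, a small part of each stable model may suffice to answer the query. The Magic-Set technique (Bancilhon et al., 1986; Beeri & Ramakrishnan, 1991) rewrites the program so that a bottom-up engine computes only such a part. Constraints make this difficult, because a partial model may violate nothing and still have no completion.

Greco et al. (2004) proposed a rewriting for positive disjunctive programs with constraints. Their Theorem 1 states that each stable model of the program contains the restriction of a stable model of the rewriting. Their Corollary 1 concludes that no possible answer is lost and no wrong certain answer is produced. The converse for consistent programs is suggested there but is not part of the theorem.

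Even the one-sided statement fails when a constraint may negate a derived atom. Consider the goal `p(1)`, the database `{a(1)}` and the program

```
p(X) ← a(X).      q(X) ← a(X).      ← a(X), ¬q(X).
```

Their Definitions 6 and 8 send no binding to `q` and keep the constraint unguarded. The rewritten program has no stable model, although the original has one.

This paper proves a two-sided theorem for a new rewriting, with no restriction on disjunction, negation or constraints. The idea is to record in which direction a change of each predicate can endanger consistency, and to pass bindings from bodies to heads only for changes in that direction.

### 1.1 Contributions

- **Exact rewriting.** For every program and every database on which it is consistent, the stable models of the rewriting are exactly the traces of its stable models (Theorem 1). The one-sided guarantee holds on all databases.
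- **Databases not known to be consistent.** Exactness is retained if the seeds cover the difference from some consistent ground program. After an update of a consistent database, a number of seeds linear in the update suffices for a fixed program (Corollary 1).
- **Separation.** On an explicit family of databases, the rewriting has exponentially fewer models than methods that select a fixed set of ground rules or verify all constraints (Theorem 2).
- **Optimality.** For irredundant guess-and-check programs of a plain form with binary constraints, the rewriting decides the least robust set of atoms. With ternary constraints, finding a smallest such set is NP-hard (Theorem 3).
- **Weak constraints.** On consistent databases, static magic sets preserve optimal models (Theorem 4). Greco et al. (2004) left weak constraints for future work.

### 1.2 Related Work

#### 1.2.1 Bottom-Up Techniques

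Propagation between the atoms of a disjunctive head is due to Greco (2003). Two later lines of work are the closest to this paper.

Faber et al. (2007) prove query equivalence for consistent programs *without disjunction*. They pass bindings from bodies to heads in "dangerous" rules, and their proof rests on modules, which are fixed subsets of the ground program. Body-to-head propagation is taken from their work.

Alviano et al. (2012) develop *dynamic* magic sets for stratified disjunctive programs without constraints. Alviano and Faber (2011) extend the correctness proof to *super-coherent* programs, which have a stable model whatever facts are added. A single constraint `← p(X), q(X)` destroys this property. Constraints can be compiled away (Alviano et al., 2014) or attached to the goal, at the price of checking them throughout the database. The traces of Section 4 and the proof of Lemma 4 adapt the "magic variants" and the unfounded-set argument of Alviano et al. (2012). The last step of Lemma 1 adapts the use of super-coherence by Alviano and Faber (2011).

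Theorem 1 covers the program classes of both lines. It also covers disjunctive programs that are not super-coherent, and it keeps propagation dynamic through constraints.

#### 1.2.2 Top-Down Techniques

Marple and Gupta (2014) evaluate ground normal programs top-down and show that their partial models extend to stable models when the program is consistent. Once a partial model meets one of their merged splitting sets, every consistency check in that set is activated. The propagation defined here can stop inside such a set.

#### 1.2.3 Other Sources

An *autarky* is a partial assignment satisfying every clause it touches (Monien & Speckenmeyer, 1985). Definition 2 is a counterpart for stable models, where the supports of atoms must also be protected. Signs and the associated monotonicity argument come from Kunen (1989) and Turner (1994). Checking only the instances affected by an update goes back to Nicolas (1982).

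### 1.3 Plan of the Paper

Section 2 fixes notation. Section 3 shows when a partial model can be completed. Section 4 defines the rewriting and proves the main theorem. Section 5 treats search and optimization problems, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Disjunctive Datalog

A *rule* $r$ has the form
$$a_1\vee\dots\vee a_m\leftarrow b_1,\dots,b_k,\neg c_1,\dots,\neg c_n,$$
with function-free atoms. Its sets of head, positive body and negated body atoms are $H(r)$, $B^+(r)$ and $B^-(r)$. It is *normal* if $m=1$ and a *constraint* if $m=0$. Rules are *safe*: each variable occurs in $B^+(r)$.

A *program* $P$ is a finite set of rules. Predicates are *base* or *derived*, and only derived predicates occur in heads. A *database* $D$ is a finite set of base facts, and $P_D=P\cup D$. Grounding uses a fixed finite universe containing all constants under discussion. By safety, additional constants do not affect stable models.

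An *instance* $r\theta$ always means a ground instance whose base literals are true in $D$, with those literals erased. The instances of the rules of $P$ form the ground program $G=G(P,D)$. The facts of $D$ are omitted from models, so $P_D$ and $G$ have the same stable models.

The reduct $G^M$ drops the rules with $B^-(r)\cap M\ne\emptyset$ and erases the remaining negative literals. A set $M$ is *stable* if it is a minimal model of $G^M$ (Gelfond & Lifschitz, 1991). The set of stable models is $SM(G)$, and $G$ is *consistent* if this set is nonempty.

A ground rule $r$ *supports* a set $Y\subseteq M$ *in* $M$ if its body is true in $M$ and
$$B^+(r)\cap Y=\emptyset,\qquad \emptyset\ne H(r)\cap M\subseteq Y.$$
For a model $M$, this says exactly that $M\setminus Y$ violates the reduct of $r$. The following characterization results.

**Fact 1** (Leone et al., 1997). *A model $M$ of a ground program is stable if and only if every nonempty $Y\subseteq M$ is supported in $M$ by some rule.*

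A *query* is a pair $Q=\langle g,P\rangle$, where the *goal* $g$ is a derived atom. The *possible* answers $Ans_p(Q,D)$ are the ground instances of $g$ that belong to some stable model of $P_D$. The *certain* answers $Ans_c(Q,D)$ are those that belong to all of them.

### 2.2 Magic Atoms

An *adornment* $\alpha$ marks each argument of a predicate as bound or free. For a derived atom $a=p(\bar t)$, the *magic atom* $m(a,\alpha)$ is $magic\_p^\alpha(\bar t')$, where $\bar t'$ lists the bound arguments. A ground magic atom *demands* every ground atom $a$ for which it equals $m(a,\alpha)$. The word "derived" is reserved for predicates of the original program.

## 3 Completion of Partial Models

The following program serves as a running example.

**Example 1.** Masts must be switched on so that every town is served and no two nearby masts are both on.

```
r1:  on(X) ∨ off(X) ← mast(X).
r2:  served(Y) ← covers(X,Y), on(X).
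r3:  ← near(X,Y), on(X), on(Y).
r4:  ← town(Y), ¬served(Y).
```

Making a `served` atom true is harmless, while making it false may violate `r4`. An `on` atom is risky in both directions. □

In the next definition, $+$ means that becoming true is risky and $-$ means that becoming false is risky.

**Definition 1.** A *signing* of $P$ assigns a set $s(p)\subseteq\{+,-\}$ to each derived predicate, and hence to each derived atom, so that:

- **(S1)** All head atoms of a rule $r$ have the same set, written $s(r)$. If $s(r)=\{-\}$, then $r$ is normal. For a constraint, $s(r)=\{+\}$ by convention.
- **(S2)** If $\sigma\in s(r)$, then $\sigma\in s(b)$ for every derived $b\in B^+(r)$, and the opposite sign is in $s(c)$ for every derived $c\in B^-(r)$.
- **(S3)** The rules with $s(r)=\emptyset$ form a super-coherent program.

Atoms and rules whose set is empty are *unsigned*, and the others are *signed*. □

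Every program has the signing $s\equiv\{+,-\}$. A more economical one is obtained as follows.

Draw an arc from each head predicate of a rule to each derived predicate of that rule, and call the arc negative if it comes from a negated atom. A strongly connected component is *tame* if it contains no negative arc, or if its defining rules are normal and it has no cycle with an odd number of negative arcs. Give both signs to all predicates outside tame components. Then add signs until (S1) and (S2) hold.

**Proposition 1.** *This construction yields a signing in polynomial time.*

**Proof.** Each predicate gains at most two signs, so only (S3) needs an argument. Being signed is inherited along arcs, so the unsigned predicates form a union of tame components.

Add any facts to the unsigned rules and evaluate these components bottom-up. Each component leaves a finite ground program without constraints that is either positive, or normal without odd cycles. The first kind has a minimal model, and the second has a stable model (Dung, 1992; Fages, 1994). By the splitting theorem, successive stable models of the layers combine into a stable model of their union (Lifschitz & Turner, 1994). □

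In Example 1 the construction gives `served` the set $\{-\}$, and gives `on` and `off` both signs.

A *partial interpretation* is a pair $J=(T,F)$ of disjoint sets of ground derived atoms, regarded as true and false. The atoms of $T\cup F$ are *decided*. A set $M$ *extends* $J$, and $J$ is a *restriction* of $M$, if $M\cap(T\cup F)=T$. A ground rule is

- *blocked* if one of its body literals is false in $J$;
- *applied* if all its atoms are decided, its body is true, and a head atom is in $T$;
- *settled* if it is blocked or applied.

Every extension of $J$ satisfies the settled rules. A constraint is settled only when it is blocked.

**Definition 2.** $J=(T,F)$ is *closed* for $G$ if the following hold for the rules of $G$.

- **(C1)** A rule with a decided head atom is settled.
- **(C2)** A rule $r$ with $+\in s(r)$ and a decided body atom is settled.
- **(C3)** A blocked rule $r$ with $-\in s(r)$ has all its head atoms decided.
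- **(C4)** Every nonempty $Y\subseteq T$ is supported in $T$ by an applied rule. □

A blocked rule may contain both decided and undecided atoms, so the decided atoms need not form a splitting set or a module. Nevertheless, a closed $J$ can be spliced into any stable model $N$. The lemma lets $N$ come from another program $G_0$. The main case is $G_0=G$, where hypotheses (a) and (b) are vacuous.

**Lemma 1.** *Let $J=(T,F)$ be closed for $G$. Let $G_0$ be a ground program over derived atoms such that*

*(a) every $r\in G\setminus G_0$ with $+\in s(r)$ is settled;*

*(b) every head atom $a$ of a rule in $G_0\setminus G$ with $-\in s(a)$ is decided.*

*Then for every $N\in SM(G_0)$ there is an $M\in SM(G)$ extending $J$ such that, for all undecided atoms $a$,*
$$+\in s(a),\ a\in M\ \Rightarrow\ a\in N,\qquad\quad -\in s(a),\ a\in N\ \Rightarrow\ a\in M. \tag{1}$$

**Proof.** Call a rule of $G$ *open* if it is not settled. By (C1), an open rule has no decided head atom. Its decided body literals are true in $J$. Two further observations are needed.

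**(O1)** *An open rule with $+\in s(r)$ has no decided atom and is satisfied by $N$.* This follows from (C1), (C2) and (a).

**(O2)** *If a nonempty $Y\subseteq N$ consists of undecided atoms that all carry the sign $-$, then an open rule supports $Y$ in $N$.* By Fact 1, some $r\in G_0$ supports $Y$ in $N$. It has a head atom in $Y$, so $r\in G$ by (b), and $-\in s(r)$. Since that atom is undecided, $r$ is not applied, and by (C3) it is not blocked.

Partition the undecided atoms into $K$, $A^+$, $A^-$ and $A^0$, according to whether their set of signs is $\{+,-\}$, $\{+\}$, $\{-\}$ or $\emptyset$. Put $N_K=N\cap K$ and $V_0=N\cap A^+$.

*Step 1: the atoms of $A^-$.* The rules with $s(r)=\{-\}$ are normal. For $V\subseteq V_0$, let $\Gamma(V)$ be the least subset of $A^-$ containing the head of every open rule $r$ with $s(r)=\{-\}$ such that
$$B^+(r)\subseteq T\cup N_K\cup\Gamma(V),\qquad B^-(r)\cap(N_K\cup V)=\emptyset. \tag{2}$$
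Shrinking $V$ can only enlarge $\Gamma(V)$. Define
$$Z(V)=T\cup N_K\cup V\cup\Gamma(V).$$
By (S2), the negated atoms of these rules lie in $F\cup K\cup A^+$. Hence (2) says exactly that the body is true in $Z(V)$. So $Z(V)$ satisfies all open rules with $s(r)=\{-\}$.

We claim that $N\cap A^-\subseteq\Gamma(V_0)$. Otherwise, by (O2), an open rule $r$ supports $Y=(N\cap A^-)\setminus\Gamma(V_0)$ in $N$, and $s(r)=\{-\}$. Its decided positive body atoms lie in $T$. Its undecided ones lie in $(N\setminus Y)\cap(K\cup A^-)$, and hence in $N_K\cup\Gamma(V_0)$. Its negated atoms are outside $N$. Thus (2) holds for $V_0$ and the head of $r$ is in $\Gamma(V_0)$, although it is in $Y$. This proves the claim.

Consequently, for every $V\subseteq V_0$, property (1) holds with $Z(V)$ in place of $M$.

*Step 2: the atoms of $A^+$.* Let $r$ be open with $+\in s(r)$, and suppose its body is true in $Z(V)$. By (O1), (S2) and (1), its body is true in $N$, so it has a head atom in $N$. It follows that:

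- every $Z(V)$ satisfies the open constraints and the open rules with $s(r)=\{+,-\}$;
- $Z(V_0)$ satisfies all open rules with $s(r)=\{+\}$.

Choose an inclusion-minimal $V\subseteq V_0$ such that $Z(V)$ satisfies all open rules with $s(r)=\{+\}$, and put $Z=Z(V)$. Then $Z$ extends $J$ and satisfies all signed rules.

*Step 3: support.* We show that every nonempty $Y\subseteq Z$ is supported in $Z$ by an applied rule or a signed rule. Use the first of the following cases that applies.

- *$Y$ meets $T$.* By (C4), an applied rule supports $Y\cap T$ in $T$. All its atoms are decided, so it supports $Y$ in $Z$.
- *$Y$ meets $K$.* By (O2), an open rule supports $Y\cap K$ in $N$. By (O1), (S1) and (S2), all its atoms lie in $K$, where $N$ and $Z$ agree. So it supports $Y$ in $Z$.
- *$Y$ meets $A^-$.* Take an atom of $Y$ that enters $\Gamma(V)$ at the earliest stage of the fixpoint iteration. The rule that derives it has a true body and no positive body atom in $Y$, so it supports $Y$.
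- *$Y\subseteq V$.* Put $V'=V\setminus Y$. By minimality, $Z(V')$ violates an open rule $r$ with $s(r)=\{+\}$. Then $B^+(r)\subseteq N_K\cup V'$ and $H(r)\subseteq A^+\setminus V'$. The negated atoms of $r$ lie in $K\cup A^-$ and outside $Z(V')$. Since $\Gamma(V)\subseteq\Gamma(V')$, they are outside $Z$. Hence the body of $r$ is true in $Z$. As $Z$ satisfies $r$, we get $\emptyset\ne H(r)\cap Z\subseteq Y$, and $r$ supports $Y$.

*Step 4: the unsigned atoms.* By (S3), the unsigned rules of $G$ together with the facts $Z$ have a stable model $M$. It contains $Z$, and all atoms of $M\setminus Z$ are unsigned.

Suppose $Y=M\cap F$ is nonempty. Since $Z\cap F=\emptyset$, some unsigned rule $r$ of $G$ supports $Y$ in $M$. By (C1), $r$ is settled. If it is applied, it has a head atom in $T\subseteq M\setminus Y$. If it is blocked, then, its body being true in $M$, it has a positive body atom in $M\cap F=Y$. Both contradict support. Hence $M$ extends $J$ and $M\setminus Z\subseteq A^0$. In particular, $M$ satisfies (1).

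Applied rules and signed rules contain no atom of $A^0$, so $M$ and $Z$ agree on their atoms. Therefore $M$ is a model of $G$. If $Y\subseteq M$ meets $Z$, the rule found in Step 3 for $Y\cap Z$ supports $Y$ in $M$. If a nonempty $Y\subseteq M$ misses $Z$, an unsigned rule supports it, by the choice of $M$. By Fact 1, $M\in SM(G)$. □

## 4 Binding Propagation in Programs with Negation and Constraints

The rewriting makes a bottom-up engine compute closed partial interpretations. Fix a query $Q=\langle g,P\rangle$ and a signing $s$.

A rule $r$ may optionally be given *check atoms*. Each has its own new predicate and a list of distinct variables of $r$ as arguments. Check atoms count as magic atoms that demand nothing. If $e$ is a check atom of $r$, then $e\theta$ *audits* the instance $r\theta$.

A *seed set* $\Sigma$ is a set of ground magic atoms containing $m(g,\alpha)$, where $\alpha$ binds the constant arguments of $g$. On a consistent database this one seed will suffice.

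**Definition 3.** The *entries* of a rule $r$ are:

1. $m(a,\alpha)$ for each head atom $a$;
2. $m(a,\alpha)$ for each derived body atom $a$, provided $+\in s(r)$;
3. the check atoms of $r$.

In the first two cases, the occurrence $a$ is the *source* of the entry.

A *strategy* for an entry $e$ lists the occurrences of derived atoms in $r$, other than the source, as $b_1,\dots,b_k$. It assigns to each $b_i$ an adornment $\beta_i$ and a set $L_i$ of body literals of $r$, so that:

- the atom of each derived literal in $L_i$ is the source, or is some $b_j$ with $j<i$ and $L_j\subseteq L_i$;
- the rule $m(b_i,\beta_i)\leftarrow e,L_i$ is safe. □

This is the usual notion of sideways information passing, extended to negative literals and to entries in the body. A strategy always exists: take each $L_i$ empty and each $\beta_i$ free.

**Definition 4.** Given a seed set and a strategy for each entry, the *signed rewriting* $P^*$ consists of the facts $\Sigma$ and the following rules, for each $r\in P$.

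1. For each entry $e$, the *modified rule* $H(r)\leftarrow e,Body(r)$.
2. For each entry $e$, the *propagation rules* $m(b_i,\beta_i)\leftarrow e,L_i$.
3. If $-\in s(r)$, then for each derived body literal $\ell$ with atom $a$, each $\alpha$ and each head atom $h$, one safe *withdrawal rule*
$$m(h,\beta)\leftarrow m(a,\alpha),L.$$
Here $L$ consists of any of the base literals of $r$ and, optionally, the complement of $\ell$.

Propagation and withdrawal rules are the *magic rules*. Throughout, $\alpha$ ranges over the adornments with which the predicate occurs in a seed or in the head of a magic rule. Rules are generated until no new adornment appears. Put $Q^*=\langle g,P^*\rangle$. □

When $s\equiv\emptyset$ and there are no check atoms, only head entries remain. The result is then essentially the rewriting of Alviano et al. (2012).

**Example 2.** For Example 1 and the goal `on(1)`, all adornments can be taken bound. The seed and the magic rules are:

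```
m_on(1).
m_off(X)    ← m_on(X).
m_on(X)     ← m_off(X).
m_on(X)     ← m_served(Y), covers(X,Y).
m_served(Y) ← m_on(X), covers(X,Y), ¬on(X).     % withdrawal
m_on(Y)     ← m_on(X), near(X,Y), on(X).
m_on(X)     ← m_on(Y), near(X,Y), on(Y).
```

Each original rule is guarded by each of its entries in turn. For instance, `r4` becomes `← m_served(Y), town(Y), ¬served(Y)`.

Let masts $1,\dots,n$, with $n\ge3$, form a path under `near`. Let one town `c` be covered by masts 1 and 2. The ground program is connected and has exponentially many stable models. The rewriting has two, whose derived atoms are

```
{on(1), off(2), served(c)}    and    {off(1), on(2), off(3), served(c)}.
```
□

### 4.1 Query Equivalence Results

**Definition 5.** Let $M$ be a set of ground derived atoms. Let $\mu(M)$ be the least set of magic atoms that contains $\Sigma$ and is closed under the magic rules, with their non-magic literals evaluated in $D\cup M$. Let $S(M)$ be the set of atoms demanded by $\mu(M)$, and put
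$$J(M)=\bigl(M\cap S(M),\ S(M)\setminus M\bigr),\qquad tr(M)=\mu(M)\cup\bigl(M\cap S(M)\bigr).$$
The set $tr(M)$ is the *trace* of $M$. □

The next lemma shows that propagation depends only on demanded atoms.

**Lemma 2.**

*(a) If $e$ is an entry of $r$, $r\theta$ is an instance and $e\theta\in\mu(M)$, then either $J(M)$ blocks $r\theta$ or all atoms of $r\theta$ are in $S(M)$.*

*(b) If $M'$ agrees with $M$ on $S(M)$, then $\mu(M')=\mu(M)$, and hence $tr(M')=tr(M)$.*

**Proof.** (a) Suppose $r\theta$ is not blocked. Then each of its body literals whose atom is in $S(M)$ is true in $M$. The source, if there is one, is demanded by $e\theta$. By induction on $i$, all literals of $L_i\theta$ are true, and so $b_i\theta\in S(M)$.

(b) Consider a ground magic rule whose magic body atom is in $\mu(M)$. It suffices to show that the rest of its body is true under $M$ exactly when it is true under $M'$. The two fixpoint iterations then coincide stage by stage.

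In a withdrawal rule, the only possible derived atom is demanded by the magic body atom, so the claim holds.

For a propagation rule, suppose $L_i\theta$ is true under one of $M$ and $M'$. We show that all its derived atoms lie in $S(M)$. This is clear for the source. For $b_j$ occurring in $L_i$, use induction on $j$. The derived atoms of $L_j\theta\subseteq L_i\theta$ lie in $S(M)$, so $L_j\theta$ is true under $M$, and so $b_j\theta\in S(M)$. Thus $L_i\theta$ is true under both sets. □

**Lemma 3.** *Let $I\in SM(P^*_D)$, and let $T$ be its set of derived atoms. Then $I=tr(T)$. Moreover, $J(T)$ is closed for $G$ and settles every instance audited by $\Sigma$.*

**Proof.** Since $I$ is a model, it contains $\mu(T)$. Suppose the set $Y$ of its other magic atoms is nonempty. A rule supporting $Y$ is a seed or a magic rule with a true body whose magic atom is in $\mu(T)$. Its head is then in $\mu(T)$, a contradiction. So the magic part of $I$ is $\mu(T)$.

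Let $r\theta$ be an instance with an entry $e\theta\in\mu(T)$. If $J(T)$ does not block it, then by Lemma 2(a) all its atoms are decided and its body is true. The modified rule puts a head atom in $T$, so $r\theta$ is applied. Thus every instance with an entry in $\mu(T)$ is settled. The three kinds of entry give (C1), (C2) and the statement on audits.

If $-\in s(r)$ and $r\theta$ is blocked by $\ell\theta$, then the atom of $\ell\theta$ is demanded and the complement of $\ell\theta$ is true. The withdrawal rules demand all head atoms of $r\theta$, which gives (C3).

Finally, each nonempty $Y\subseteq T$ is supported in $I$ by an instance of a modified rule. The underlying instance has an entry in $\mu(T)$ and a body true in $T$. So it is applied, and it supports $Y$ in $T$. Taking singletons shows $T\subseteq S(T)$. Hence $I=tr(T)$ and (C4) holds. □

**Lemma 4.** *If $M\in SM(P_D)$, then $tr(M)\in SM(P^*_D)$.*

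**Proof.** Put $I=tr(M)$ and $T=M\cap S(M)$. By Lemma 2(b), $\mu(T)=\mu(M)$, so $I$ satisfies the seeds and the magic rules. If an instance of a modified rule has a body true in $I$, then $J(M)$ does not block the underlying instance. By Lemma 2(a), its atoms lie in $S(M)$, where $T$ agrees with the model $M$. Hence $I$ is a model of $P^*_D$.

Let $I'\subseteq I$ be a model of the reduct with respect to $I$. Let $S'$ be the set of atoms demanded by $I'$, and put $Y=(M\cap S')\setminus I'$.

*Claim.* Let $e$ be an entry of $r$ with $e\theta\in I'$, and let $L$ be $Body(r)$ or one of the sets $L_i$ for $e$. Suppose $L\theta$ is true in $D\cup M$ and has no positive atom in $Y$. Then the rule with body $e\theta,L\theta$ survives in the reduct, and its reduced body is true in $I'$.

The negated derived atoms of $L\theta$ are outside $M$, and hence outside $I$. A positive derived atom of $L\theta$ lies in $M\setminus Y$, so it belongs to $I'$ as soon as it belongs to $S'$. The source belongs to $S'$. For $b_j$ occurring in $L$, use induction on $j$. The positive derived atoms of $L_j\theta\subseteq L\theta$ are in $I'$, so the $j$-th propagation rule puts $b_j\theta$ in $S'$. This proves the claim.

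Suppose $Y\ne\emptyset$, and let $r\theta$ support $Y$ in $M$. It has a head atom in $S'$, and therefore an entry in $I'$. By the claim, the modified rule forces a head atom of $r\theta$ into $I'$. That atom is in $M\setminus Y$, contrary to support. So $M\cap S'\subseteq I'$.

As $Y$ is empty, the claim now shows that the magic part of $I'$ is closed under the propagation rules evaluated in $D\cup M$. It is also closed under the withdrawal rules so evaluated. Indeed, if the magic body atom of such a rule is in $I'$, its derived atom is in $S'$, and on $S'$ the sets $M$, $I$ and $I'$ agree.

Since $\Sigma\subseteq I'$, we obtain $\mu(M)\subseteq I'$. Therefore $S'=S(M)$, $T\subseteq I'$ and $I'=I$. □

**Definition 6.** A *reference* for $\Sigma$ and $D$ is a consistent ground program $G_0$ over derived atoms such that:

- $\Sigma$ audits every $r\in G\setminus G_0$ with $+\in s(r)$;
- $\Sigma$ demands every head atom $a$ of a rule in $G_0\setminus G$ with $-\in s(a)$. □

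If $P_D$ is consistent, then $G$ itself is a reference for every seed set.

**Theorem 1.** *Let $P$ be a safe, function-free disjunctive program with negation and constraints. Let $P^*$ be a signed rewriting of it, for any signing, strategies and seed set $\Sigma$, and let $D$ be a database.*

1. *For every $M\in SM(P_D)$, the trace $tr(M)$ is a stable model of $P^*_D$. It is the only stable model of $P^*_D$ that agrees with $M$ on all the atoms it demands.*
2. *If $P_D$ is consistent, or more generally if $\Sigma$ and $D$ have a reference, then*
$$SM(P^*_D)=\{\,tr(M)\mid M\in SM(P_D)\,\}.$$

**Proof.** Lemma 4 gives the first assertion. Now let $I\in SM(P^*_D)$ and write $I=tr(T)$ as in Lemma 3. If $M$ agrees with $T$ on $S(T)$, then $tr(M)=I$ by Lemma 2(b). This proves uniqueness.

Given a reference $G_0$, Lemma 3 shows that $J(T)$ and $G_0$ satisfy the hypotheses of Lemma 1. Since $G_0$ is consistent, some $M\in SM(P_D)$ extends $J(T)$. Again $tr(M)=I$ by Lemma 2(b). □

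In terms of answers, the theorem reads as follows.

**Corollary 1.** *For every database $D$,*
$$Ans_p(Q,D)\subseteq Ans_p(Q^*,D),\qquad Ans_c(Q,D)\supseteq Ans_c(Q^*,D).$$
*In each of the following situations both inclusions are equalities, and $P^*_D$ is consistent exactly when $P_D$ is.*

1. *$P_D$ is consistent, and $\Sigma$ is any seed set.*
2. *$D$ differs in $k$ facts from a database $D_0$ with $P_{D_0}$ consistent, and $\Sigma$ contains the $O(k)$ update seeds given in the proof. The constant depends only on $P$.*
3. *$N$ is any stable model of $P_D$ with its constraints removed, and $\Sigma$ audits the ground constraints that $N$ violates.*
4. *$D$ is arbitrary, and $\Sigma$ contains a nullary check atom for each rule with $+\in s(r)$.*

**Proof.** The goal seed demands all ground instances of $g$, so $M$ and $tr(M)$ contain the same ones. By Theorem 1, it remains to exhibit references.

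In case 1 take $G$. In case 3 take $G$ without the violated constraints, which has $N$ as a stable model. In case 4 take the empty program.

In case 2 take $G(P,D_0)$. For each base literal $\ell$ of a rule $r$, give $r$ a check atom on the variables of $\ell$. Seed its instances for which $\ell$ has turned from false to true. For each $\ell\theta$ that has turned from true to false and each head atom $h$ of $r$ with $-\in s(h)$, seed $m(h,\beta)\theta$. Here $\beta$ binds the positions holding constants or variables of $\ell$.

Every added or removed ground rule comes from an instance with a changed base literal, so Definition 6 holds. Each changed fact produces a number of seeds bounded in terms of $P$. □

Case 4 gives one rewriting that is equivalent on all databases, at the price of checking every constraint. Cases 1 to 3 are the ones that allow local evaluation.

Theorem 1 also simplifies the completion phase of Greco et al. (2004), whose algorithm *Magic_Total* completes every partial model. If only answers are wanted, one attempt is enough. If a single stable model of $P^*_D$ is the trace of a stable model of $P_D$, then all of them are. If it is not, $P_D$ is inconsistent.

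## 5 Effect of the Rewriting

### 5.1 Search Problems

Call a ground program *plain* if it consists of constraints and of disjunctions with empty bodies and pairwise disjoint heads. Its stable models are the sets that pick exactly one atom from each disjunction and violate no constraint.

**Theorem 2.** *There are a query $\langle g,P\rangle$ with $g$ ground, a signed rewriting $P^*$, and databases $D_n$ of size $O(n)$, for $n\ge 1$, with the following properties. The program $G=G(P,D_n)$ is consistent, $g$ is a certain answer, and:*

1. *$P^*_{D_n}$ has exactly one stable model, which has three atoms outside $D_n$.*
2. *Every $G'\subseteq G$ for which $g$ is a certain answer has at least $2^n$ stable models.*
3. *If each member of a family of partial interpretations blocks all constraints of $G$, and every stable model of $G$ extends a member, then the family has at least $(3/2)^n$ members.*

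**Proof.** Let $g=skip(s_0)$ and let $P$ be

```
use(S) ∨ skip(S) ← spec(S).
t(X) ∨ f(X) ← var(X).
← first(S,X), use(S), f(X).
← next(S,X,Y), use(S), t(X), f(Y).
← last(S,X), use(S), t(X).
```

The database $D_n$ contains:

- $spec(s_0)$, $first(s_0,x_1)$ and $last(s_0,x_n)$;
- $next(s_0,x_i,x_{i+1})$ for $1\le i<n$;
- $var(x_j)$, $var(y_j)$, $spec(s_j)$, $first(s_j,y_j)$ and $last(s_0,y_j)$ for $1\le j\le n$.

The program $G$ is plain. Choosing $use(s_0)$ forces $t(x_1),\dots,t(x_n)$ in turn and then violates a constraint. So $g$ is certain. With $skip(s_0)$ chosen, each $x_i$ has two choices and each pair $(s_j,y_j)$ has three. There are therefore $6^n$ stable models.

(1) Use $s\equiv\{+\}$, the goal seed alone and bound adornments. Let each $L_i$ consist of all base literals of the rule, together with the source when it is a body literal. In every stable model, the seed for $skip(s_0)$ leads to a demand for $use(s_0)$. That atom is false, so propagation stops. All traces consist of these two magic atoms and $g$. Apply Theorem 1.

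(2) Choosing `skip` everywhere satisfies all constraints, whatever else is chosen. So $G'$ is consistent and must contain the disjunction for $s_0$. It suffices to show that it contains the disjunction for every $x_i$.

Suppose the one for $x_i$ is missing. In the disjunctions that remain, choose $use(s_0)$, choose $t(x_j)$ for $j<i$ and $f(x_j)$ for $j>i$, and choose $skip(s_j)$ and $f(y_j)$ for $j\ge1$. No constraint is violated, so $g$ is not certain for $G'$, a contradiction.

(3) For each $j\ge1$, a member of the family makes $use(s_j)$ or $f(y_j)$ false. This leaves at most two of the three choices for $(s_j,y_j)$. Hence at most $4^n$ of the $6^n$ stable models extend any one member. □

Part 2 applies to any method that amounts to selecting ground rules, such as static magic sets or modules. Part 3 applies to methods that verify every constraint. As $G$ is connected, it also applies to methods that verify every constraint connected to the goal.

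The next question is whether still fewer atoms could be decided. Call a partial interpretation $J$ *robust* for $G$ if it extends to a stable model of $G\cup C$ whenever $C$ is a set of ground constraints on undecided atoms and $G\cup C$ is consistent. A method that relies on consistency, and never inspects constraints lying wholly outside the decided atoms, needs this property to guarantee a completion.

A plain program is *irredundant* if both of the following hold:

- every head atom belongs to some stable model;
- for every constraint and every literal of its body, some stable model makes all the other body literals true.

For example, rules `r1` and `r3` of Example 1 give an irredundant program whenever `near` is an irreflexive relation on masts.

**Theorem 3.** *Let $G=G(P,D)$ be plain and irredundant, and let $M\in SM(G)$.*

1. *A restriction of $M$ is robust if and only if it is closed.*
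2. *Suppose that $g$ is ground, that derived body literals of $P$ occur only in constraints and at most two in each, and that each variable of a rule occurs in a positive base atom of that rule. Use the goal seed alone and bound adornments, and let each $L_i$ consist of all base literals, together with the source literal when it is in the body. Then $J(M)$ is the least robust restriction of $M$ that decides $g$.*
3. *Given such $G$ and $M$ with three literals per constraint, an atom $g$ and an integer $k$, it is NP-hard to decide whether some robust restriction of $M$ decides $g$ and at most $k$ atoms in all.*

**Proof.** (1) In a plain program, (C3) is vacuous and (C2) concerns only constraints. So closedness does not depend on the signing. Let $J=(T,F)$ be a restriction of $M$. For $N\in SM(G)$, write
$$N[J]=T\cup\bigl(N\setminus(T\cup F)\bigr).$$

If $J$ is closed, Lemma 1 with $s\equiv\{+,-\}$ and $G_0=G$ shows that $N[J]$ is stable. It satisfies the same constraints on undecided atoms as $N$. Hence $J$ is robust.

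Conversely, let $J$ be robust. Constraints with one literal can fix all undecided atoms to their values in $N$. So $N[J]$ is stable for every $N\in SM(G)$.

Suppose a disjunction has a decided atom $a$ and an undecided atom $b$. If it has an atom in $T$, choose $N$ containing $b$; then $N[J]$ contains two of its atoms. Otherwise choose $N$ containing $a$; then $N[J]$ contains none. Both are impossible. So each disjunction is decided entirely or not at all. Since $J$ is a restriction of $M$, (C1) and (C4) follow.

Suppose a constraint has a decided literal and is not blocked. Choose $N$ making all its other literals true. Then $N[J]$ violates the constraint, which is impossible. This gives (C2).

(2) By Lemmas 3 and 4, $J(M)$ is closed, and hence robust. Let $J'$ be a closed restriction of $M$ deciding $g$. We show by induction on the construction of $\mu(M)$ that $J'$ decides every demanded atom.

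Each magic atom demands a single atom, and there are no withdrawal rules. A propagation step through a disjunction leads from one of its atoms to another, which $J'$ decides by (C1). A step through a constraint leads from a literal true in $M$ to the only other derived literal. By (C2), $J'$ blocks that constraint, so it decides the other literal.

(3) Given a simple graph, take the disjunction $g\vee g'$, a disjunction $x_v\vee x'_v$ for each vertex $v$, and a constraint $\leftarrow g,x_u,x_v$ for each edge $uv$. This program is plain. It is irredundant, because choosing any two unprimed atoms and primed atoms elsewhere violates no constraint.

Let $M$ consist of $g$ and all atoms $x'_v$. A restriction of $M$ deciding $g$ is closed exactly when it decides whole disjunctions and the decided vertices cover every edge. By part 1, the smallest robust one decides $2+2\tau$ atoms, where $\tau$ is the size of a minimum vertex cover. □

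### 5.2 Optimization Problems

A *weak constraint* $\Leftarrow B$ charges a nonnegative weight for each ground instance of $B$ that is true. A stable model of least total cost is *optimal*.

Replace each weak constraint by a rule $v(\bar X)\leftarrow B$, where $v$ is a new *cost predicate* and $\bar X$ lists the variables of $B$. The cost $c(M)$ is then the total weight of the cost atoms in $M$. Models of the rewriting are charged in the same way, by the weak constraints $\Leftarrow v(\bar X)$.

Call the rewriting *static* if no magic rule contains a derived literal. Such a rewriting always exists.

**Theorem 4.** *Let $P^*$ be a static signed rewriting, for a signing with $+\in s(v)$ for every cost predicate $v$. If $P_D$ is consistent, then the optimal stable models of $P^*_D$ are exactly the traces of the optimal stable models of $P_D$. In particular, possible and certain answers over optimal models are preserved.*

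**Proof.** The set $S=S(M)$ does not depend on $M$, and
$$c(M)=c(tr(M))+c(M\setminus S).$$
Let $c_1$ be the least cost of a stable model of $P^*_D$. Choose $N\in SM(P_D)$ minimizing $c(N\setminus S)$, and call this minimum $c_2$. By Lemma 4, every stable model of $P_D$ costs at least $c_1+c_2$.

Let $I$ be optimal for $P^*_D$. By Lemmas 3, 1 and 2(b), there is an $M\in SM(P_D)$ with $tr(M)=I$ that satisfies (1) with respect to $N$. Every cost atom of $M\setminus S$ is then in $N$, so $c(M)\le c_1+c_2$. Thus $M$ is optimal, and the optimum is $c_1+c_2$.

Conversely, an optimal $M$ must attain both lower bounds. So $c(tr(M))=c_1$, and its trace is optimal. □

## 6 Conclusions

A Magic-Set rewriting has been given for disjunctive programs with unrestricted negation and constraints. It preserves possible and certain answers on every consistent database, and on other databases when the seeds cover the difference from a consistent reference. The central step is Lemma 1, which completes a closed partial model even when it lies inside a connected program.

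The gains proved in Section 5 concern the number of models and of decided atoms. They are not bounds on running time, since a conventional grounder may instantiate every rule that could be demanded, and no experiments are reported. Exact treatment of weak constraints with dynamic magic sets is left open.
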